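\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[total={6in,8.5in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\eps}{\epsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Learning the Long-Range Fermi-Hubbard Model\\ with Single-Site Phase Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Hamiltonian learning for the Fermi-Hubbard model with long-range density-density interactions, when only single-mode phase shifts are inserted during the evolution. On an $N$-site hopping graph of degree at most $d$ and bounded chromatic number, we learn all coefficients to accuracy $\eps$ in total evolution time $\tilde{\OO}(N\sqrt d/\eps)$. For $\eps\le N^{-CN}$, this is optimal up to logarithms in the worst case over such graphs and over spin-dependent interactions. In the same regime, the optimal time on every bounded-degree lattice is $\tilde\Theta(N/\eps)$. A second lower bound covers generic spin-independent interactions and polynomially small $\eps$. Under this type of control, it rules out size-independent Heisenberg scaling for disordered power-law interactions of any exponent. Both lower bounds allow known interactions, arbitrary initial states and measurements, and classical adaptivity.
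\end{abstract}

\section{Introduction}

Hamiltonian learning asks for the coefficients of a Hamiltonian given access to its time evolution. It is a basic step in calibrating an analog quantum simulator. The Heisenberg limit says that accuracy $\eps$ costs total evolution time at least of order $\eps^{-1}$. For a many-body system, one also needs to know how the prefactor grows with the number $N$ of sites.

Huang, Tong, Fang and Su \cite{HTFS} showed that the prefactor need not grow for spin systems of bounded degree. Their reshaping technique inserts random single-qubit gates that split the system into small pieces, which are then learned in parallel. Ni, Li and Ying \cite{NLY} obtained the same conclusion for the Fermi-Hubbard model, inserting only phase shifts $e^{-\ii\vartheta n_{i\sigma}}$. These are generated by local potentials and are among the simplest controls on a Fermionic platform \cite{KZMK}. Mirani and Hayden \cite{MH} treated complex hopping and chemical potentials using two-mode controls. Ni, Li and Ying asked whether long-range interactions can be handled in time $\tilde{\OO}(\eps^{-1})$, and with how small a dependence on $N$.

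Several later algorithms apply to long-range qubit Hamiltonians \cite{BLMT,MFPT,ST}. For general all-to-all couplings, their cost is roughly proportional to the number of terms, and they rely on controls beyond phase shifts. Existing lower bounds mainly exploit a large number of unknown coefficients \cite{CLS,ST} or a limit on the number of control pulses \cite{DOS,Hu}. Neither mechanism prevents one from learning the $\OO(N)$ hopping amplitudes of a lattice in parallel with unlimited fast pulses.

This paper addresses the question of \cite{NLY} for the insertions used there. Phase shifts commute with density-density interactions and cannot remove them, as noted in \cite{KZMK}. We prove that no pulse sequence, entangled input or collective measurement gets around this obstacle. In the worst case and at sufficiently high precision, \emph{learning the bonds of a lattice one at a time is optimal} up to logarithms. At larger degree $d$ and bounded chromatic number, we gain a factor $\sqrt d$ over the bond-by-bond method by using one-particle dark states, and we show that this gain is optimal in the same sense.

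\section{Main results}
\subsection{Preliminaries and Notations}

Let $G$ be a known graph with $N\ge2$ sites and edge set $E$. A \emph{mode} is a pair $p=(i,\sigma)$ of a site and a spin. We write $n_p=c_p^\dagger c_p$ and $n_i=n_{i\uparrow}+n_{i\downarrow}$. The Hamiltonian is
\begin{equation}\label{eq:H}
H=-\sum_{\{i,j\}\in E,\,\sigma}h_{ij}\,(c_{i\sigma}^\dagger c_{j\sigma}+c_{j\sigma}^\dagger c_{i\sigma})+\sum_{p<q}V_{pq}\,n_pn_q,\qquad h_{ij},V_{pq}\in[-1,1].
\end{equation}
The second sum runs over all pairs of modes. The interaction is \emph{spin-independent} if it has the form $\sum_i\xi_in_{i\uparrow}n_{i\downarrow}+\sum_{i<j}V_{ij}n_in_j$. The model of \cite{NLY} is the case $V_{ij}=0$.

An \emph{experiment} prepares any state of the system and an idle ancilla, evolves it under $H$ with finitely many instantaneous insertions, and performs any measurement. A \emph{protocol} is an adaptive sequence of experiments, with only classical data kept between them. We consider two kinds.
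\begin{itemize}
\item In a \emph{phase protocol}, each insertion has the form $\exp(-\ii\sum_p\vartheta_pn_p)$.
\item In an \emph{on-site protocol}, each insertion is a product $\prod_iu_i$, where $u_i$ is any unitary on site $i$ that commutes with $n_i$. This class also allows spin rotations and tunable on-site interactions.
\end{itemize}
A protocol has total evolution time $T$ if the durations of its experiments sum to at most $T$ in every run. It \emph{learns $h$} if, for every admissible $h$, all of its estimates $\hat h_{ij}$ have error at most $\eps$ with probability at least $2/3$.

Logarithms have base $2$, and $c,C$ are positive absolute constants whose values may change. The notations $\tilde{\OO}$ and $\tilde\Theta$ in our results hide powers of $\log N$ only.

\subsection{Main algorithm and theoretical results}

The algorithm halves the error in each stage. It uses a single particle to learn the hopping, so the interaction plays no role in that part.

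\begin{algorithm}[ht]
\caption{Learning the long-range Hubbard model (outline)}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $G$ with a proper vertex coloring, and the accuracy $\eps$. Set $\hat h=0$, $\hat V=0$, $\delta=1$.
\WHILE{$\delta>\eps$}
\FOR{each color class $I$}
\STATE At each site of $I$, measure the edge with the largest $|\hat h|$ directly (Section~\ref{sec:two}).
\STATE Pair each other edge with a stronger edge at the same site, and group the pairs into networks (Section~\ref{sec:many}).
\STATE Reshape each network so that it has a dark state if $\hat h=h$. Measure the leakage from that state and update $\hat h$ (Section~\ref{sec:dark}).
\ENDFOR
\STATE Remove all hopping by reshaping, update $\hat V$, and halve $\delta$.
\ENDWHILE
\STATE \textbf{Output:} $\hat h$ and $\hat V$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}
(Informal) The following hold for the Hamiltonian \eqref{eq:H}.
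\begin{itemize}
\item On graphs of degree at most $d$ and bounded chromatic number, a phase protocol learns all coefficients in time $\tilde{\OO}(N\sqrt d/\eps)$.
\item Let $\eps\le N^{-CN}$ and allow spin-dependent interactions. The optimal time for phase protocols is $\tilde\Theta(N/\eps)$ on every bounded-degree graph without isolated sites. It is $\tilde\Theta(N\sqrt d/\eps)$ in the worst case over bipartite graphs of degree at most $d\le N/2$.
\item Fix $\beta>0$. For generic spin-independent interactions and $\eps$ below a suitable inverse polynomial in $N$, every on-site protocol needs time $\Omega(|E|N^{-1/2-\beta}/\eps)$.
\end{itemize}
\end{theorem}

The formal statements are Theorems~\ref{thm:upper}, \ref{thm:poly} and \ref{thm:tight}. The lower bounds hold even when $V$ is known. They are worst-case in $h$, and the hard instances have weak hopping.

\begin{remark}\label{rem:two}
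The restriction on the insertions is essential. Place one spin-up particle on each edge of a matching. Insert independent random phases on the two orbitals $(c_{i\uparrow}\pm c_{j\uparrow})/\sqrt2$ of each such edge, and on all other modes. The edges decouple and the interaction averages to a constant. With such two-site insertions, $h$ can therefore be learned in time $\OO(d\log N/\eps)$. On a lattice, two-site control thus beats phase control by a factor $\tilde\Theta(N)$ in the regime of the second item.
\end{remark}

\section{Method description}

We describe one stage. The current estimates have error at most $\delta$, and the goal is error $\delta/2$. Let $\eta\le1/2$ be the allowed failure probability and put $L=\log(N/\eta)$. The constants in the sample sizes are chosen so that each estimate fails with probability at most $\eta N^{-C}$, which permits a union bound.

\subsection{Hamiltonian reshaping and the two-site case}\label{sec:two}

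Split an evolution of length $t$ into $R$ steps and conjugate each step by an independent copy of a random unitary $U$. This simulates $\E\,U^\dagger HU$ with error $\OO(\|H\|^2t^2/R)$ in diamond norm \cite{Campbell,HTFS}. Taking $R$ polynomial in $N/(\eps\eta)$ makes the total effect on our protocol a small fraction of $\eta$, so we treat reshaping as exact.

For $U=\exp(-\ii\sum_p\vartheta_pn_p)$, reshaping multiplies $c_p^\dagger c_q$ by $\E\,e^{\ii(\vartheta_p-\vartheta_q)}$. Unless stated otherwise, each mode gets an independent uniform phase, which removes all hopping to and from it.

If the modes $(i,\uparrow)$ and $(j,\uparrow)$ share their phase, only their link survives. Its two one-particle eigenstates have energies $\pm h_{ij}$. As in \cite{NLY,KLY}, $\OO(L/\theta^2)$ runs of length $t=1/(2\delta)$ estimate $e^{2\ii th_{ij}}$ within $c\theta$. Since $2t|h_{ij}-\hat h_{ij}|\le1$, this determines $h_{ij}$ within $\theta\delta$ in time $\OO(L/(\theta^2\delta))$. We call this a \emph{direct measurement}.

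\subsection{Dark-state networks}\label{sec:dark}

Let $G$ have degree at most $d$. A \emph{network} consists of $r$ sites called centers and a disjoint independent set $J$ of sites called leaves. Each leaf $j$ selects two distinct neighboring centers $a_j,b_j$ with $|\hat h_{a_jj}|\le|\hat h_{b_jj}|$. Note that $|J|\le rd$. With the convention $0/0=0$, define
\begin{equation}\label{eq:y}
\rho_j=\hat h_{a_jj}/\hat h_{b_jj},\qquad y_j=h_{a_jj}-\rho_jh_{b_jj}.
\end{equation}
Then $|\rho_j|\le1$ and $|y_j|\le2\delta$. We will estimate all the $y_j$ together.

Reshape the spin-up modes as follows. Leaf $j$ copies the phase of $a_j$ with probability $1/2$. With probability $|\rho_j|/2$ it copies the phase of $b_j$, shifted by $\pi$ if $\rho_j>0$. Otherwise it takes a fresh phase. No two leaves are adjacent, so the effective one-particle Hamiltonian on the centers and leaves is
\[
-\frac12\begin{pmatrix}0&M^T\\M&0\end{pmatrix},\qquad (Mv)_j=h_{a_jj}(v_{a_j}-v_{b_j})+y_jv_{b_j}.
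\]
The uniform state $\one/\sqrt r$ on the centers is stationary, or dark, when $y=0$. After time $2t$, its amplitudes on the leaves are $\ii w(t)$, where
\[
w(t)=M\,\frac{\sin(t\sqrt{M^TM})}{\sqrt{M^TM}}\,\frac{\one}{\sqrt r}.
\]
Draw $t$ from the exponential distribution with mean $\tau=\theta/(\delta\sqrt d)$. Then
\begin{equation}\label{eq:u}
\E\,w(t)=\frac{\tau}{\sqrt r}Mu,\qquad u=(1+\tau^2M^TM)^{-1}\one .
\end{equation}
The norm of $\tau M$ may be very large. Nevertheless, $u$ is entrywise close to $\one$, as a test-function argument in the style of Moser \cite{Moser} shows.

\begin{lemma}\label{lem:moser}
If $\theta\le c/\sqrt{\log N}$, then $\|u-\one\|_\infty\le C\theta\sqrt{\log N}$.
\end{lemma}
\begin{proof}
Put $\zeta=u-\one$, $\nu=\lceil\log N\rceil$ and $v_a=\zeta_a^{2\nu-1}$. By \eqref{eq:u},
\[
S:=\sum_a\zeta_a^{2\nu}=-\tau^2\langle Mu,Mv\rangle .
\]
Fix a leaf $j$ with centers $a,b$, and let $z=\max(|\zeta_a|,|\zeta_b|)$. If $z=0$, then $(Mv)_j=0$. Otherwise $v_a-v_b=\kappa(u_a-u_b)$ for some $\kappa\in[z^{2\nu-2}/2,\,2\nu z^{2\nu-2}]$. With $X=h_{aj}(u_a-u_b)$, completing the square gives
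\[
(Mu)_j(Mv)_j=(X+y_ju_b)(\kappa X+y_jv_b)\ge-\frac{\kappa y_j^2}{4}\Big(u_b-\frac{v_b}{\kappa}\Big)^2\ge-C\nu\delta^2(z^{2\nu-2}+z^{2\nu}).
\]
Each center serves at most $d$ leaves. Summing and using H\"older's inequality, we get $S\le C\nu\theta^2(r^{1/\nu}S^{1-1/\nu}+S)$. Since $C\nu\theta^2\le1/2$ and $r^{1/\nu}\le2$, it follows that $\|\zeta\|_\infty^2\le S^{1/\nu}\le C\nu\theta^2$.
\end{proof}

\begin{lemma}\label{lem:network}
If $\theta\le c/\sqrt{\log N}$, all the $y_j$ can be estimated within $C\theta\delta\log^{3/2}N$ in total time $\OO(r\sqrt d\,L/(\theta^3\delta))$.
\end{lemma}
\begin{proof}
We first estimate $Mu$. Let $q_j=\E\,w_j(t)^2$. By the Chernoff bound, $\OO(|J|L)$ position measurements give frequencies $\hat q_j$ with $q_j\le2\hat q_j+1/|J|$ for all $j$. Let $\ell$ be the positive unit vector with $\ell_j^2\propto\hat q_j+1/|J|$. Then $q_j\le4\ell_j^2$.

Now prepare the particle in the equal superposition of $\one/\sqrt r$ with spin up and $\ell$ with spin down. The spin-down part does not move. After the evolution, measure the commuting single-site observables $Y_j=\ii(c_{j\uparrow}^\dagger c_{j\downarrow}-c_{j\downarrow}^\dagger c_{j\uparrow})$. The outcome $Y_j/\ell_j$ has mean $\E\,w_j(t)$ and second moment $(q_j+\ell_j^2)/(2\ell_j^2)\le3$.

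By \eqref{eq:u}, median-of-means estimation from $\OO(rdL/\theta^4)$ runs gives every $(Mu)_j$ within $\theta\delta$. Each run has mean length $2\tau$. We abort if the total length exceeds twice its mean, which has negligible probability. By Lemma~\ref{lem:moser}, the resulting estimates $\tilde y_j$ satisfy
\begin{equation}\label{eq:grad}
\big|\tilde y_j-y_j-\hat h_{a_jj}(u_{a_j}-u_{b_j})\big|\le\Delta:=C\theta\delta\sqrt{\log N}.
\end{equation}

It remains to remove the unknown differences of $u$, for which we use a greedy spanner \cite{spanner}. Regard each leaf $j$ as an edge $a_jb_j$ of weight $|\hat h_{a_jj}|$. Scan these edges by decreasing weight. Keep an edge unless its endpoints are already joined by a path of at most $2\lceil\log N\rceil$ kept edges. The kept graph has no cycle of length at most $2\lceil\log N\rceil+1$. It therefore has no subgraph of minimum degree three, and so it has at most $2r$ edges.

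For each kept edge, find $y_j$ within $2\theta\delta$ by two direct measurements. This fits in the stated time. If the edge has positive weight, \eqref{eq:grad} then gives $u_{a_j}-u_{b_j}$ within $2\Delta/|\hat h_{a_jj}|$. The endpoints of a discarded edge $j$ are joined by a path of $\OO(\log N)$ kept edges whose weights are at least as large. Summing along this path gives $\hat h_{a_jj}(u_{a_j}-u_{b_j})$ within $C\Delta\log N$; if the weight is zero, this term vanishes. Subtracting it from $\tilde y_j$ proves the lemma.
\end{proof}

\subsection{Multiple-site case}\label{sec:many}

\begin{theorem}\label{thm:upper}
Let $G$ have degree at most $d$, where $d\ge1$, and a given proper vertex coloring with $\chi$ colors. For $\eps,\eta\in(0,1/2]$, Algorithm~\ref{alg} is a phase protocol that estimates all $h_{ij}$ and $V_{pq}$ within $\eps$, with probability at least $1-\eta$, in total evolution time
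\[
\OO\big(\chi N\sqrt d\;\eps^{-1}\log^{11}N\,\log(N/\eta)\big).
\]
\end{theorem}
\begin{proof}
\emph{Hopping.} Fix a color class $I$. For each $j\in I$, rank the neighbors $a$ of $j$ by decreasing $|\hat h_{aj}|$. Measure the edges of rank one directly. For each power of two $k<d$, starting with $k=1$, treat the edges with rank in $(k,2k]$ as follows.

Choose a set $R_k$ of $\OO((N/k)\log N)$ sites outside $I$ that contains one of the top $k$ neighbors of every $j\in I$ of degree greater than $k$. Also split the sites outside $I$ into $k$ groups of size $\OO((N/k)\log N)$. We require that, for each $j$, every group contains $\OO(\log N)$ neighbors of $j$ with rank in $(k,2k]$. Random choices have these properties by the Chernoff bound, and the properties can be checked classically.

Pair each edge $aj$ in this rank range with an edge $bj$ of rank at most $k$ that has $b\in R_k$. The pairs with $a$ in a given group fit into $\OO(\log N)$ networks, whose centers are that group together with $R_k$. Summed over all networks and all $k$, the number of centers is $\OO(N\log^3N)$.

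Apply Lemma~\ref{lem:network} with $\theta=c\log^{-5/2}N$. Recover $h_{aj}=y_j+\rho_jh_{bj}$ in order of increasing $k$. Since $|\rho_j|\le1$, the errors add over $\OO(\log N)$ levels and total at most $\delta/2$. The time for all colors is $\OO(\chi N\sqrt d\,L\log^{11}N/\delta)$.

\emph{Interactions.} Remove all hopping. Let each mode share one particle with an idle ancilla mode, forming a qubit. Prepare every qubit in $|+\rangle$, evolve for time $t=1/(2\delta\sqrt N)$, and begin the measurement by applying $\exp(\ii t\sum\hat V_{pq}n_pn_q)$. Put $D=V-\hat V$. For $b\in\{0,1\}$,
\[
z_b:=4\big\langle\,|1\rangle\langle0|_p\otimes|b\rangle\langle b|_q\,\big\rangle=e^{\ii tD_{pq}b}\prod_{l\ne p,q}\frac{1+e^{\ii tD_{pl}}}{2}.
\]
Thus $|z_b|\ge1/2$ and $z_1/z_0=e^{\ii tD_{pq}}$. Measuring in independent random Pauli bases $\OO(NL)$ times gives all these numbers within $c/\sqrt N$. This determines every $V_{pq}$ within $\delta/2$ in time $\OO(\sqrt NL/\delta)$.

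Finally, give the $j$-th stage from the end the failure probability $2^{-j-1}\eta$. Its value of $L/\delta$ is $\OO(2^{-j}(j+\log(N/\eta))/\eps)$. Summing over $j\ge1$ gives the claim.
\end{proof}

\begin{remark}
The insertions are those of \cite{NLY}, but the preparation and readout are more demanding. The networks use extended one-particle states, and the readout for $V$ uses ancillas and a known entangling diagonal gate.
\end{remark}

\section{Lower bounds}

The interaction makes the resonance frequency of each hop depend on the positions of all other particles. An on-site pulse does not depend on those positions, so it can keep only a few configurations resonant at once. This is the mechanism of the dipole blockade \cite{Lukin}. We need a version that holds for every state and every pulse sequence.

\subsection{Averaged hopping}

We group modes into \emph{cells}. These will be sites in Section~\ref{sec:poly} and single modes in Section~\ref{sec:tight}. Consider $n\ge2$ cells with charges $x=(x_1,\dots,x_n)$ and interaction energy $\mathcal E(x)=\sum_{i<j}V_{ij}x_ix_j$. Let $P_x$ project onto the charge configuration $x$. Define the nonresonance gap
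\[
g_k(V)=\min\Big\{\Big|\sum_{i<j}z_{ij}V_{ij}\Big|:\ z_{ij}\in\mathbb Z,\ 0<\sum_{i<j}|z_{ij}|\le16k\Big\}.
\]
If the $V_{ij}$ are independent with densities at most $1/v$, a union bound over at most $(n^2+1)^{16k}$ vectors $z$ gives
\begin{equation}\label{eq:generic}
\mathrm{Prob}\big(g_k(V)\ge v\,n^{-Ck}\big)\ge1-1/n .
\end{equation}

Without hopping, an experiment implements $W(t)=e^{-\ii t\mathcal E}\prod_iu_i(t)$. Here $u_i(t)$ acts on cell $i$, conserves its charge, and contains the insertions and any interaction within the cell. Further cells may be present. Once their charges are fixed, they only add potentials on our $n$ cells, which we absorb into the $u_i(t)$.

Let $A_{ij}$ be the hop from cell $j$ to cell $i$, summed over spin if the cells are sites. In the interaction picture it becomes $W^\dagger A_{ij}W$. Cut an experiment of length $t\ge\tau$ into windows with lengths in $[\tau,2\tau]$. On each window, replace this operator by its time average $\bar A_{ij}=\E_t\,W^\dagger A_{ij}W$. The two propagators agree to first order on each window. So if the hopping term has norm at most $F$, the full propagator changes by at most
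\begin{equation}\label{eq:avg}
CF^2\tau t .
\end{equation}

\begin{lemma}\label{lem:blockade}
Let $k\ge1$ be an integer and let $\tau g_k(V)\ge(3n)^{3k}$. The following hold for all choices of the $u_i(t)$.
\begin{enumerate}
\item[(a)] For every $x$, $\ \sum_{i\ne j}\|\bar A_{ij}P_x\|^2\le Ck\,n^{1+1/k}$.
\item[(b)] Let $h$ be real symmetric with zero diagonal, $|h_{ij}|\le1$ and $\|h\|=\OO(\sqrt n)$. Then $K=\sum_{i\ne j}h_{ij}\bar A_{ij}$ satisfies $\|K\|\le Ck^{3/2}n^{1/2+7/k}$.
\end{enumerate}
\end{lemma}
\begin{proof}
The hop from $j$ to $i$ changes the energy by
\[
\omega_{ij}(x)=\sum_{l\ne i}V_{il}x_l-\sum_{l\ne j}V_{jl}x_l-V_{ij}.
\]
The operator $u_i^\dagger c_{i\sigma}u_i$ lowers the charge of one cell. It is thus a combination of at most four fixed contractions, with coefficients of modulus at most one. Hence
\begin{equation}\label{eq:scalar}
\|\bar A_{ij}P_x\|^2\le C\sum_{(z,w)}\big|\E_t\,z_i(t)w_j(t)e^{\ii t\omega_{ij}(x)}\big|^2 ,
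\end{equation}
where the sum has at most $32$ terms, and the functions $z_i,w_j$ are bounded by one and independent of $x$. We will also use $|\E_te^{\ii\omega t}|\le2/(\tau|\omega|)$.

\emph{Part (a).} Absorb the two sums in $\omega_{ij}(x)$ into $z_i$ and $w_j$. We treat the pairs $i<j$, as the others are similar. By duality, it suffices to bound $\E_t|\sum_{i<j}a_{ij}z_iw_je^{-\ii tV_{ij}}|$ when $\sum|a_{ij}|^2=1$. Set $a_{ij}=0$ for $i\ge j$, and put
\[
\pi_i=\frac1n+\sum_j(|a_{ij}|^2+|a_{ji}|^2),\qquad Z_{ij}(t)=\frac{a_{ij}e^{-\ii tV_{ij}}}{\sqrt{\pi_i\pi_j}}.
\]
Since $\sum_i\pi_i=3$, the quantity to be bounded is at most $3\,\E_t\|Z\|$. Every row and column of $Z$ has squared norm at most $n$. If the phases $e^{-\ii tV_{ij}}$ were independent and uniform, the noncommutative Khintchine inequality \cite{LP} would give $\E\tr(ZZ^\dagger)^k\le n(Ckn)^k$.

The trace is a sum of $n^{2k}$ terms of modulus at most $n^k$. Those in which the phases cancel identically contribute equally to both averages. All others oscillate with frequency at least $g_k$. So the two averages differ by at most $2n^{3k}/(\tau g_k)\le1$. Hence $\E_t\|Z\|\le C\sqrt{kn}\,n^{1/(2k)}$, which proves (a).

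\emph{Part (b) on a ball.} Fix a configuration $x^0$. Let $\mathcal B$ consist of the configurations that differ from $x^0$ in at most $2k$ cells, and let $P$ be its projector. Let $Q_i$ project onto $x_i\ne x_i^0$ and put $Q_i'=1-Q_i$. Then $\sum_iQ_i\le2k$ on the range of $P$.

Insert $Q_i+Q_i'$ and $Q_j+Q_j'$ on both sides of $A_{ij}$. A hop changes both charges, so nine terms survive. One is $A_{ij}Q_i'Q_j'$ and one is $Q_i'Q_j'A_{ij}$. In each of the other seven, one cell has $Q$ on the left and the other cell has $Q$ on the right. At a fixed time and spin, such a term contributes $\pm\sum h_{ij}X_iY_j$, with contractions $X_i=Q_iX_i$ and $Y_j=Y_jQ_j$. For unit vectors $\phi,\psi$ in the range of $P$,
\[
\Big|\sum_{i,j}h_{ij}\langle X_i^\dagger\phi,Y_j\psi\rangle\Big|\le\|h\|\Big(\sum_i\|Q_i\phi\|^2\Big)^{1/2}\Big(\sum_j\|Q_j\psi\|^2\Big)^{1/2}\le2k\|h\|.
\]
The first two terms give $K_+=\sum h_{ij}\bar A_{ij}Q_i'Q_j'$ and its adjoint. Each configuration in $\mathcal B$ is reached by $K_+$ through at most $4k^2$ pairs $(i,j)$. By Cauchy--Schwarz and (a), $\|PK_+\|^2\le Ck^3n^{1+1/k}$. Therefore
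\[
\|PKP\|\le\Lambda_0:=Ck^{3/2}n^{1/2+1/(2k)}.
\]

\emph{Part (b) on the whole space.} Fix $i,j$ and the values of $x_i,x_j$. For distinct $x,x'\in\mathcal B$ with these values,
\begin{equation}\label{eq:sep}
|\omega_{ij}(x)-\omega_{ij}(x')|=\Big|\sum_{l\ne i,j}(V_{il}-V_{jl})(x_l-x_l')\Big|\ge g_k .
\end{equation}
As $|\mathcal B|\le(3n)^{2k}$, the Gram matrix of the functions $e^{\ii t\omega_{ij}(x)}$ has norm at most $2$. Bessel's inequality and \eqref{eq:scalar} then give $\sum_{x\in\mathcal B}\|\bar A_{ij}P_x\|^2\le C$.

Call a block $\bar A_{ij}P_x$ large if its norm exceeds $n^{-2}$. At most $Cn^6$ large blocks start in any ball. Let $X$ be the Hermitian operator obtained by keeping only the large blocks in $K$. The Schur test gives $\|K-X\|\le1$. The column $X^kP_{x^0}=(PXP)^kP_{x^0}$ has at most $Cn^6$ nonzero blocks, each of norm at most $(\Lambda_0+1)^k$. This holds for every $x^0$, so a second Schur test gives $\|X\|^k\le Cn^6(\Lambda_0+1)^k$. Taking $k$-th roots proves (b).
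\end{proof}

\subsection{Information in one experiment}

We will encode signs $s\in\{\pm1\}^m$ by adding $2\eps s$ to $m$ of the hopping amplitudes of a fixed Hamiltonian. A protocol that learns $h$ recovers $s$. Suppose $s$ is uniform on a set of size at least $\max(2,2^{m-1})$. By Fano's inequality, the record of the protocol must contain at least $c_0m$ bits of mutual information about $s$, for an absolute constant $c_0>0$. By the chain rule, it suffices to bound the information from each experiment under the current posterior distribution. We may purify the initial states.

\begin{lemma}\label{lem:info}
Let $s$ have any distribution, let $m\le n^2$, and let $\psi_s$ be the final state of an experiment of length $t$.
\begin{enumerate}
\item[(a)] Suppose that $\E\|\psi_s-\psi_*\|^2\le a^2$ for a fixed unit vector $\psi_*$, and that every $\psi_s$ is within $\beta$ of a fixed subspace of dimension $D\ge1$. Then the outcome contains at most $C(\min(a,1)\log(2D)+\beta m)$ bits about $s$.
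\item[(b)] If $\eps t\le n^{-10}$, the outcome contains at most $C\eps t$ bits about $s$.
\end{enumerate}
\end{lemma}
\begin{proof}
By Holevo's bound, the information is at most the entropy of $\E|\psi_s\rangle\langle\psi_s|$. Add $\psi_*$ to the subspace. Dephase the state into three blocks: the line through $\psi_*$, the rest of the subspace, and the complement. This does not decrease the entropy. The last two blocks have ranks at most $D$ and $2^m$, and weights $p_1,p_2$ with $p_1+p_2\le a^2$ and $p_2\le\beta^2$. The entropy is at most
\[
C(p_1+p_2)^{3/4}+p_1\log D+p_2m,
\]
which proves (a). For (b), take $\psi_*$ to be the state for $s=0$, with $D=1$ and $a=\beta=4\eps mt$. The bound becomes $Cm^{5/2}(\eps t)^{3/2}\le C\eps t$.
\end{proof}

\subsection{Polynomially small precision}\label{sec:poly}

We combine Lemma~\ref{lem:blockade} with a dimension count for the truncated Dyson series. A count of this kind was used for unrestricted control in \cite{ST}.

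\begin{theorem}\label{thm:poly}
Let the interaction be spin-independent and known. Take a subgraph of $G$ with $n$ sites and $m\ge1$ edges, and let $g_k$ be the gap of the interaction restricted to these sites. For every integer $k\ge1$ and every $0<\eps\le g_kn^{-Ck}$, an on-site protocol that learns $h$ has
\[
T\ge\frac{c\,m}{k^4\,n^{1/2+8/k}\,\eps}.
\]
\end{theorem}
\begin{proof}
We may assume $T\le m/\eps$. Set $h=2\eps s$ on the subgraph and $h=0$ elsewhere. Let $s$ be uniform among the sign patterns whose signed adjacency matrix has norm at most $C\sqrt n$. By the standard norm bound for random sign matrices, these are at least half of all patterns. The set is also closed under negation.

Put $\tau=(3n)^{3k}/g_k$, so that $\eps\tau\le n^{-18}$. An experiment with $\eps t\le n^{-10}$ is covered by Lemma~\ref{lem:info}(b). For a longer experiment, \eqref{eq:avg} lets us pass to the averaged evolution with error $Cn^{-12}$. Its generator is linear in $s$. By Lemma~\ref{lem:blockade}, it has norm at most $\Lambda=C\eps k^{3/2}n^{1/2+7/k}$.

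Truncating the Dyson series at order $\ell=\lceil C(\Lambda t+\log n)\rceil$ costs another $n^{-12}$. The truncated state is a polynomial of degree at most $\ell$ in $s$, so it lies in a fixed subspace of dimension at most $(m+1)^\ell$. Apply Lemma~\ref{lem:info}(a) with $a=C\Lambda t$ and $\beta=Cn^{-12}$. The experiment gives at most $C\Lambda t\log^2n$ bits. Thus $c_0m\le C\Lambda T\log^2n$, and the inequality $\log^2n\le Ck^2n^{1/k}$ finishes the proof.
\end{proof}

\begin{corollary}
Fix $\alpha>0$. Let $G$ be the nearest-neighbor graph of a box in an integer lattice of any dimension. Let $V_{ij}=J_{ij}|i-j|^{-\alpha}$, where the $J_{ij}$ are independent, uniform on $[1/2,1]$, and known to the learner. There is $\gamma=\gamma(\alpha)>0$ with the following property. If $N\ge\eps^{-4\gamma}\ge2$, then with probability $1-\OO(\eps^{4\gamma})$ over $J$, every on-site protocol that learns $h$ has $T\ge c\,\eps^{-1-\gamma}$.
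\end{corollary}
\begin{proof}
Take a connected subgraph with $n=\lfloor\eps^{-4\gamma}\rfloor$ sites, so that $m\ge n-1$. Use \eqref{eq:generic} with $v=n^{-\alpha}/2$ and $k=32$. For $4\gamma=1/(\alpha+C)$, Theorem~\ref{thm:poly} applies and gives $T\ge cn^{1/4}/\eps$.
\end{proof}

\subsection{The matching bound}\label{sec:tight}

Near $h=0$, a collective excitation can sense $N$ bonds at rate $\eps\sqrt N$. For this reason the preceding argument stops at $\sqrt N/\eps$ on a lattice. To go further, we hide the signs behind known hopping amplitudes on widely separated scales.

\begin{theorem}\label{thm:tight}
Suppose $G$ contains $B\ge1$ vertex-disjoint copies of $K_{d,d}$. There is a spin-dependent interaction $V$ such that, for every $0<\eps\le N^{-CN}$, a phase protocol that knows $V$ and learns $h$ has
\[
T\ge\frac{c\,B\,d^{3/2}}{\eps\log^4N}.
\]
\end{theorem}

We first describe the instance. The cells are now the $2N$ modes. By \eqref{eq:generic}, we can fix $V$ with $g_N(V)\ge N^{-CN}$. Put $\tau=(6N)^{3N}/g_N(V)=N^{\OO(N)}$. Call the copies of $K_{d,d}$ \emph{clusters}, and let $m=Bd^2$. Fix signs $s^0$ on $K_{d,d}$ whose matrix has norm $\OO(\sqrt d)$. On cluster $b=1,\dots,B$, set
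\[
h_e=\lambda_bs^0_e+2\eps s_e,\qquad \lambda_b=\eps N^{10+3b}.
\]
All other hopping amplitudes are zero. For the analysis we allow $s\in[-1,1]^m$. Note that $\lambda_b/2\le|h_e|\le2\lambda_b\le1$.

From now on $e$ denotes a \emph{link}, meaning an edge together with a spin. The two links of an edge share $h_e$ and $s_e$. For a link between modes $p$ and $q$, put $K_e=-(\bar A_{pq}+\bar A_{qp})$. The averaged generator is the piecewise constant operator
\[
K=\sum_bK^{(b)},\qquad K^{(b)}=\sum_{e\in b}h_eK_e .
\]
With $\Gamma=Cd\log^3N$, it satisfies
\begin{equation}\label{eq:K}
\sum_{e\in b}K_e^2\le\Gamma,\qquad \|K^{(b)}\|^2\le\Gamma\lambda_b^2,\qquad \tr K_e^2\le4 .
\end{equation}
The first two bounds are Lemma~\ref{lem:blockade} for the $4d$ modes of a cluster with $k=\lceil\log N\rceil$. Here we use that $K_e^2$ is diagonal in the occupation basis.

The trace in the third bound is the unnormalized trace on the whole Fock space. To prove it, note that the entries of $\bar A_{pq}$ are $\pm\E_t\,z(t)e^{\ii t\omega_{pq}(x)}$, with one unimodular function $z$ for all $x$. As in \eqref{eq:sep}, these at most $4^N$ frequencies are $g_N$-separated. By Bessel's inequality, the squared moduli of the entries sum to at most $2$.

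The next lemma says that all clusters together are only logarithmically more sensitive than one cluster. Its proof uses majority prediction, as in the halving algorithm \cite{Littlestone}.

\begin{lemma}\label{lem:sens}
Let $U(t)$ be the propagator of $K$, and let $\psi(t)=U(t)\psi(0)$ for any unit vector of the system and ancilla. For every time interval $I$ of length at least $1/\lambda_1$,
\[
\sum_e\Big\|\int_IU(t)^\dagger K_e(t)\psi(t)\,dt\Big\|^2\le C|I|^2\,\Gamma\log N .
\]
\end{lemma}
\begin{proof}
Write a configuration as $x=(x_0,x_1,\dots,x_B)$. Here $x_b$ lists the occupations in cluster $b$, and $x_0$ lists those outside all clusters. Put $\mu(x)=\|P_x\psi(t)\|^2+4^{-N}$, which has total mass $2$. We use the same letter for its marginals, and define
\[
p_b(x)=\mu(x_{\le b})/\mu(x_{<b}).
\]
Let $Q_b$ project onto $\{p_b\le3/4\}$. Split $\psi=\psi'+\psi''$, where $\psi'$ contains the configurations with $\|P_x\psi\|>N^{-4}$. Since $\prod_bp_b(x)\ge\mu(x)/2$, each such configuration has $p_b(x)\le3/4$ for at most $C\log N$ values of $b$. Hence
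\begin{equation}\label{eq:halving}
\sum_b\|Q_b\psi'\|^2\le C\log N .
\end{equation}
For every diagonal contraction $D$, the trace bound in \eqref{eq:K} gives
\begin{equation}\label{eq:light}
\|K_eD\psi''\|\le2N^{-4},\qquad\|K^{(b)}D\psi''\|\le C\lambda_bN^{-2}.
\end{equation}
Also, $K^{(<b)}=\sum_{a<b}K^{(a)}$ has norm at most $C\lambda_b/N$.

\emph{Writing the main term as a derivative.} Fix $b$. Choose a smooth function $\varphi:[0,1]\to[0,1]$ that equals $0$ on $[0,1/2]$ and $1$ on $[3/4,1]$. For $e\in b$, let $x^e$ be $x$ with the two occupations on $e$ exchanged. Define the time-dependent diagonal operators
\[
\Phi(x)=\varphi(p_b(x)),\qquad \Pi(x)=1[p_b(x)>1/2],\qquad f_e(x)=1[x^e\ne x]\,\Phi(x^e).
\]
Given $x_{<b}$, at most one value of $x_b$ has $p_b>1/2$; call it the majority value. Distinct links that change this value send it to distinct values. It follows that
\[
\sum_{e\in b}f_e^2\le Q_b,\qquad f_eK^{(b)}\Pi=h_eK_e\Phi .
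\]
The operator $f_e$ depends only on $x_{\le b}$, so it commutes with $K^{(a)}$ for $a>b$. Using $\ii\frac{d}{dt}(U^\dagger f_e\psi)=U^\dagger([f_e,K]+\ii\dot f_e)\psi$, we obtain
\begin{equation}\label{eq:deriv}
h_eU^\dagger K_e\psi=\ii\frac{d}{dt}(U^\dagger f_e\psi)+U^\dagger r_e,
\end{equation}
where
\[
r_e=\Big(h_eK_e(1-\Phi)+K^{(b)}f_e-f_eK^{(b)}(1-\Pi)-[f_e,K^{(<b)}]-\ii\dot f_e\Big)\psi .
\]

\emph{Bounding the remainder.} We claim that
\begin{equation}\label{eq:rem}
\sum_{e\in b}\|r_e\|^2\le C\lambda_b^2\big(\Gamma\|Q_b\psi'\|^2+N^{-2}\big).
\end{equation}
The operators $1-\Phi$, $f_e$ and $1-\Pi$ are diagonal contractions supported in the range of $Q_b$. So the first three terms obey \eqref{eq:rem}: use \eqref{eq:K} on $\psi'$, \eqref{eq:light} on $\psi''$, and $\sum_ef_e^2\le Q_b$. The commutator contributes at most $4\|K^{(<b)}\|^2$.

The last term is supported on prefixes $y=x_{<b}$ whose majority value $z$ has probability $p\in(1/2,3/4)$. Call these prefixes undecided. For each configuration at most one $\dot f_e$ is nonzero, so $\sum_e\|\dot f_eP_y\psi\|^2\le C\mu(y)\dot p^2$. We have $\mu(y)\dot p=\dot\mu(y,z)-p\,\dot\mu(y)$. The clusters after $b$ do not change either marginal, so
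\[
|\dot\mu(y,z)|,\ |\dot\mu(y)|\le2\sqrt{\mu(y)}\;\|P_y(K^{(b)}+K^{(<b)})\psi\| .
\]
For undecided $y$ we have $P_y\le Q_b$, and $P_y$ commutes with $K^{(b)}$. Summing over these prefixes gives
\[
\sum_{e\in b}\|\dot f_e\psi\|^2\le C\big(\|K^{(b)}Q_b\psi\|^2+\|K^{(<b)}\|^2\big).
\]
Together with \eqref{eq:K} and \eqref{eq:light}, this proves \eqref{eq:rem}.

By \eqref{eq:halving} and \eqref{eq:rem}, $\sum_e\|r_e\|^2/h_e^2\le C\Gamma\log N$ at all times, where the sum is now over all links. Moreover, $\sum_e\|f_e\psi\|^2/h_e^2\le C/\lambda_1^2\le C|I|^2$. Divide \eqref{eq:deriv} by $h_e$, integrate over $I$, and apply Minkowski's inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tight}]
Let $s$ be uniform on $\{\pm1\}^m$. We may assume $T\le m/\eps$.

\emph{Step 1: controlling the posterior covariance.} We add hints to the record, in the spirit of entropy-efficient measure decompositions \cite{Eldan}. Let $\kappa=C\log N$. Before each experiment, while the posterior covariance of $s$ has an eigenvalue above $\kappa$, reveal the corresponding unit-eigenvector component of $s$, rounded to the nearest integer.

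Each hint carries at most $\log(2\sqrt m+2)$ bits. It moves the posterior mean by at least $\kappa-1$ in expected squared norm. The posterior mean is a martingale whose expected squared increments sum to at most $m$. So the expected number of hints is at most $m/(\kappa-1)$. For $C$ large, all hints together carry at most $c_0m/2$ bits. Every experiment now begins with a posterior whose covariance is at most $\kappa$.

Fix one experiment, and let $\bar s$ be the posterior mean. If $\eps t\le N^{-10}$, use Lemma~\ref{lem:info}(b). Otherwise $t\ge\max(\tau,1/\lambda_1)$. The averaging error \eqref{eq:avg} is then at most $C(m\lambda_B)^2\tau m/\eps=\eps N^{\OO(N)}\le N^{-12}$. Let $U_s$ be the averaged propagator, and put $U=U_{\bar s}$ and $\psi(t)=U(t)\psi(0)$.

\emph{Step 2: the final states are close together.} Cut $[0,t]$ into intervals $I$ with lengths in $[1/\lambda_1,2/\lambda_1]$. Telescoping, and expanding to first order on each interval, gives
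\[
\|U_s(t)\psi(0)-\psi(t)\|\le\sum_I\bigg(2\eps\Big\|\sum_e(s_e-\bar s_e)\int_IU^\dagger K_e\psi\Big\|+C(\eps m|I|)^2\bigg).
\]
The quadratic terms sum to at most $C\eps t$. For fixed vectors $v_e$, the covariance bound gives $\E\|\sum_e(s_e-\bar s_e)v_e\|^2\le2\kappa\sum_e\|v_e\|^2$. By Lemma~\ref{lem:sens}, the first hypothesis of Lemma~\ref{lem:info}(a) holds with
\[
a=C\eps t\sqrt{\kappa\Gamma\log N}.
\]

\emph{Step 3: the final states lie near a small subspace.} The unitary $\tilde U=U^\dagger U_s$ is generated by $2\eps\sum_e(s_e-\bar s_e)\tilde K_e$, where $\tilde K_e=U^\dagger K_eU$. The operator $\Sigma=t^{-1}\int_0^t\sum_e\tilde K_e^2$ does not depend on $s$, and $\tr\Sigma\le8m$ by \eqref{eq:K}. Let $R$ be its spectral projector for the eigenvalues above $N^{-30}$. Its rank is at most $8mN^{30}$. For a unit vector $\phi$ with $R\phi=0$,
\[
\|(\tilde U-1)\phi\|=\|(\tilde U^\dagger-1)\phi\|\le4\eps t\sqrt{2m\langle\phi,\Sigma\phi\rangle}\le CN^{-12}.
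\]
Thus $\tilde U$ is within $CN^{-12}$ of $1+R(\tilde U-1)R$ in operator norm. Even with an ancilla, the final states therefore lie within $\beta=CN^{-12}$ of a fixed subspace of dimension at most $1+(\operatorname{rank}R)^2\le N^C$.

By Lemma~\ref{lem:info}, each experiment gives at most $C\eps t\sqrt d\log^{7/2}N$ bits. Including the hints,
\[
c_0m\le c_0m/2+C\eps T\sqrt d\,\log^{7/2}N .
\]
Since $m=Bd^2$, the theorem follows.
\end{proof}

\begin{corollary}
Let $\eps\le N^{-CN}$, and consider phase protocols that learn all coefficients of \eqref{eq:H} with probability at least $2/3$. On every bounded-degree graph without isolated sites, the optimal total evolution time is $\tilde\Theta(N/\eps)$. For $1\le d\le N/2$, its maximum over bipartite graphs of degree at most $d$ is $\tilde\Theta(N\sqrt d/\eps)$.
\end{corollary}
\begin{proof}
Theorem~\ref{thm:upper} gives both upper bounds. For the first lower bound, apply Theorem~\ref{thm:tight} to a matching with $\Omega(N)$ edges. For the second, take $\lfloor N/(2d)\rfloor$ disjoint copies of $K_{d,d}$.
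\end{proof}

\section{Conclusion and discussion}

With long-range interactions, phase insertions still achieve $\eps^{-1}$ scaling, but the prefactor must grow with the system. We determined its worst-case growth at high precision, up to logarithms, for bounded-degree graphs and for bipartite graphs of every degree. In these cases, experiments with many entangled particles learn the hopping essentially no faster than experiments with one particle. Remark~\ref{rem:two} shows that calibrated two-site insertions restore parallel learning.

Two gaps remain. First, Theorem~\ref{thm:tight} needs spin-dependent interactions, phase insertions and $\eps\le N^{-CN}$. For spin-independent interactions, general on-site insertions or polynomially small $\eps$, our bounds leave the exponent of $N$ on a lattice between $1/2$ and $1$. Second, the networks need large independent sets. On the complete hopping graph, the high-precision exponent lies between $3/2$ and the bond-by-bond value $2$.

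For experiments, it would be useful to know the optimal cost when all hopping amplitudes are bounded away from zero, where our hard instances do not apply. It would also be useful to make the dark-state measurement robust to preparation and readout errors.

\begin{thebibliography}{99}
\bibitem{spanner} I. Alth\"ofer, G. Das, D. Dobkin, D. Joseph and J. Soares, On sparse spanners of weighted graphs, Discrete Comput. Geom. 9 (1993).
\bibitem{BLMT} A. Bakshi, A. Liu, A. Moitra and E. Tang, Structure learning of Hamiltonians from real-time evolution, arXiv:2405.00082.
\bibitem{Campbell} E. Campbell, Random compiler for fast Hamiltonian simulation, Phys. Rev. Lett. 123, 070503 (2019).
\bibitem{CLS} Z. Chen, J. Li and J. Slote, Lower bounds for learning Hamiltonians from time evolution, arXiv:2509.20665.
\bibitem{DOS} A. Dutkiewicz, T. E. O'Brien and T. Schuster, The advantage of quantum control in many-body Hamiltonian learning, arXiv:2304.07172.
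\bibitem{Eldan} R. Eldan, Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation, Probab. Theory Related Fields 176 (2020).
\bibitem{Hu} H.-Y. Hu, M. Ma, W. Gong, Q. Ye, Y. Tong, S. T. Flammia and S. F. Yelin, Ansatz-free Hamiltonian learning with Heisenberg-limited scaling, arXiv:2502.11900.
\bibitem{HTFS} H.-Y. Huang, Y. Tong, D. Fang and Y. Su, Learning many-body Hamiltonians with Heisenberg-limited scaling, Phys. Rev. Lett. 130, 200403 (2023).
\bibitem{KLY} S. Kimmel, G. H. Low and T. J. Yoder, Robust calibration of a universal single-qubit gate set via robust phase estimation, Phys. Rev. A 92, 062315 (2015).
\bibitem{KZMK} \"O. Kum, M. Zipper, L. Mathey and M. Kliesch, Fermionic Hamiltonian engineering with local control, arXiv:2606.17158.
\bibitem{Littlestone} N. Littlestone, Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm, Machine Learning 2 (1988).
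\bibitem{Lukin} M. D. Lukin et al., Dipole blockade and quantum information processing in mesoscopic atomic ensembles, Phys. Rev. Lett. 87, 037901 (2001).
\bibitem{LP} F. Lust-Piquard, In\'egalit\'es de Khintchine dans $C_p$ ($1<p<\infty$), C. R. Acad. Sci. Paris 303 (1986).
\bibitem{MFPT} M. Ma, S. T. Flammia, J. Preskill and Y. Tong, Learning $k$-body Hamiltonians via compressed sensing, arXiv:2410.18928.
\bibitem{MH} A. Mirani and P. Hayden, Learning interacting fermionic Hamiltonians at the Heisenberg limit, arXiv:2403.00069.
\bibitem{Moser} J. Moser, A new proof of De Giorgi's theorem concerning the regularity problem for elliptic differential equations, Comm. Pure Appl. Math. 13 (1960).
\bibitem{NLY} H. Ni, H. Li and L. Ying, Quantum Hamiltonian learning for the Fermi-Hubbard model, arXiv:2312.17390.
\bibitem{ST} M. Shin and Y. Tong, Hamiltonian learning and certification via eigenphase engineering, arXiv:2609.26596.
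\end{thebibliography}

\end{document}
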